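\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\alg}{\textsc{Annealed Prepend}\xspace}
\newcommand{\Shaky}{\textsc{Shaky Prepend}\xspace}
\newcommand{\Prepend}{\textsc{Prepend}\xspace}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}

\title{\alg: A Multi-Group Learner with\\ Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
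\noindent
Multi-group learning asks for one predictor that competes with the best hypothesis in $\cH$ on every group in $\cG$. We introduce \alg, which draws a single decision list through a sequence of exponential mechanisms. For finite classes and any bounded loss, with probability $1-\beta$ its excess risk on each group $g$ is $O\bigl(\sqrt{\ln(8|\cG||\cH|/\beta)/(nP_n(g))}\bigr)$. This improves the $\widetilde O(n^{-2/5}/P_n(g))$ guarantee of \Shaky to the optimal rate. For classes of VC dimensions $d_G$ and $d_H$, it reaches excess risk $\varepsilon$ on all groups of mass at least $\gamma\le1/2$ from $O\bigl((d_H+d_G\ln(1/\gamma)+\ln(1/\beta))/(\gamma\varepsilon^2)\bigr)$ examples. A matching lower bound shows that this is the minimax sample complexity up to a constant factor, even for randomized predictors. The results are statistical: we do not give a polynomial-time implementation.
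\end{abstract}

\section{Introduction}

A model with low average error can still be unreliable for some of the people it serves. A diagnostic classifier, for instance, may miss a rare form of a disease without visible effect on its overall accuracy \citep{oakden}. Failures of this kind matter wherever predictions drive decisions about individuals.

\emph{Multi-group learning} \citep{rothblum} turns this concern into a learning objective. The learner is given a family $\cG$ of possibly overlapping groups and a benchmark class $\cH$. It must return one predictor whose conditional risk on each $g\in\cG$ is close to that of the hypothesis best suited to $g$.

How much data does this take? A learner that cares about only one group, of mass $P(g)$, can attain excess risk of order $(nP(g))^{-1/2}$. For finite classes, \citet{tosh} match this rate on all groups at once with a randomized predictor.\footnote{A predictor is \emph{randomized} if it uses random bits when making a prediction, and \emph{deterministic} otherwise. Both \Shaky and our algorithm use random bits during training and return a deterministic predictor.} Their \Prepend algorithm returns a much simpler object, a decision list of group--hypothesis pairs, but at the rate $n^{-1/3}$. The \Shaky algorithm of \citet{zhang} uses differential privacy to improve the rate for decision lists to $\widetilde O(n^{-2/5}/P_n(g))$, where $P_n(g)$ is the empirical mass of $g$. For binary labels, \citet{noarov} and \citet{okoroafor} have since obtained deterministic predictors with rate $\widetilde O(n^{-1/2})$ by rounding randomized ones. Those predictors are not decision lists, and the bounds lose logarithmic factors. Our contributions are as follows.

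\medskip
\noindent\textbf{1. A single decision list attains the optimal rate on every group.}
For finite classes, any label space and any bounded loss, \alg has excess risk $O\bigl(\sqrt{\ln(8|\cG||\cH|/\beta)/(nP_n(g))}\bigr)$ on each group (Theorem~\ref{thm:finite}). Under the assumptions of the main theorem of \citet{zhang}, and with the same kind of output, this replaces $n^{-2/5}$ by $n^{-1/2}$, replaces $1/P_n(g)$ by $1/\sqrt{P_n(g)}$, and removes all factors of $\ln n$. The rate improves towards $1/n$ on groups with small optimal risk. The algorithm needs no tuning.

\medskip
\noindent\textbf{2. The guarantee extends to infinite classes with no extra logarithms.}
For classes of dimensions $d_G$ and $d_H$, the complexity term becomes $d_H+d_G\ln(e/P(g))+\ln(1/\beta)$ (Theorem~\ref{thm:vc}). To our knowledge this bound is new even for randomized predictors and binary labels. In particular, $O((d_G+d_H+\ln(1/\beta))/\varepsilon^2)$ examples suffice for mass-weighted excess risk $\varepsilon$. This closes the polylogarithmic gap between the sample-complexity bounds of \citet{okoroafor}.

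\medskip
\noindent\textbf{3. The minimax sample complexity is determined up to a constant.}
We show that each term is necessary, including $d_G\ln(1/\gamma)$ for groups of mass at least $\gamma$ (Theorem~\ref{thm:lower}). In the worst case over classes of the given VC dimensions, agnostic multi-group classification therefore has sample complexity
\[
\Theta\!\left(\frac{d_H+d_G\ln(1/\gamma)+\ln(1/\beta)}{\gamma\varepsilon^2}\right).
\]

These gains have a computational price. \Shaky is efficient when the classes can be enumerated, and the learner of \citet{okoroafor} is oracle-efficient. We claim neither property for \alg.

\subsection{Related Work}

\noindent\textbf{Multi-group learning with decision lists.}
\Prepend \citep{tosh} and the related method of \citet{globus} repeatedly place an improving group--hypothesis pair at the front of a list. \citet{zhang}, whose work is our starting point, stabilize this search with the sparse vector technique. Their privacy loss grows with the square root of the number of updates, which leads to the exponent $2/5$. We keep their idea of obtaining generalization from privacy, but our privacy loss does not depend on the length of the list. For hierarchical groups, \citet{deng} obtain near-optimal rates with decision trees.

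\medskip
\noindent\textbf{Derandomization and oracle efficiency.}
\citet{noarov} remove prediction-time randomness from multicalibration, omniprediction and panprediction at near-optimal sample cost. Panprediction \citep{balakrishnan} includes multi-group learning with binary labels, with guarantees that adapt to group size. For binary VC classes, \citet{okoroafor} bounds the mass-weighted excess risk by $\varepsilon$ using $\widetilde O((d_G+d_H+\ln(1/\beta))/\varepsilon^2)$ examples and an ERM oracle, and proves a lower bound that matches up to logarithms. The output can be made deterministic on ordered domains. For general group classes, the resulting conditional guarantee has sample size proportional to $1/\gamma^2$. Both works fix the random choices of a predictor on the cells of a partition of the inputs. Our construction involves no rounding.

\medskip
\noindent\textbf{Fast rates and lower bounds.}
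\citet{ardeshir} and \citet{bergam} obtain rates of order $\ln n/n$ for VC classes under group realizability. The latter paper shows that the logarithm is needed there and also gives agnostic extensions. Its realizable bound has a better dependence on $d_H$ than ours. \citet{sun} prove fast rates for randomized predictors under a group-wise Bernstein condition, and show that the factor $\sqrt{\ln|\cG|}$ is unavoidable for finite classes.

\medskip
\noindent\textbf{Differential privacy and generalization.}
We use the exponential mechanism of \citet{mcsherry} and the principle that private algorithms generalize \citep{dwork15,bassily}. Lemma~\ref{lem:gen} is a variant of known multiplicative forms of this principle \citep[see, e.g.,][]{feldman}. We prove it by conditioning on the output, a viewpoint also used by \citet{jung}.

\medskip
\noindent\textbf{Multiscale exponential weights.}
Using one temperature per scale is an established way to build chaining into an algorithm \citep{gaillard15,asadi}. Our penalty between consecutive scales plays a role like that of the second-order corrections in experts algorithms with several learning rates \citep{gaillard14}. What we add is a local analysis: we compare a sampled list only with its one-rule extensions, and so pay for the description of one rule instead of a whole list.

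\subsection{Paper Outline}
Section~\ref{sec:background} sets up the problem and recalls the tools we need. Section~\ref{sec:main} describes \alg, states its guarantees for finite and infinite classes, and gives the lower bound. Section~\ref{sec:conclusion} lists open problems. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Background}\label{sec:background}

\subsection{Setting and Notation}
Examples $z=(x,y)\in\mathcal X\times\mathcal Y$ follow an unknown distribution $\cD$, and $S_n=(z_1,\dots,z_n)$ is an i.i.d.\ sample. Hypotheses $h\in\cH$ map $\mathcal X$ to a prediction space $\mathcal Z$, and groups $g\in\cG$ map $\mathcal X$ to $\{0,1\}$. The loss $\ell:\mathcal Z\times\mathcal Y\to[0,1]$ is arbitrary, and we write $\ell_f(z)=\ell(f(x),y)$.

For a function $q$ of $z$, let $Pq=\E_{z\sim\cD}\,q(z)$ and $P_nq=\frac1n\sum_i q(z_i)$. For a group with $P(g)>0$, define
\[
L(f\mid g)=\frac{P(g\,\ell_f)}{P(g)},\qquad L_g^*=\inf_{h\in\cH}L(h\mid g).
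\]
Groups of mass zero are ignored. The goal is to make the \emph{excess risk} $L(f\mid g)-L_g^*$ small on all groups simultaneously. The \emph{mass-weighted} excess risk is this quantity multiplied by $P(g)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. For infinite classes we make the usual measurability assumptions.

A \emph{rule} is a pair $a=(g_a,h_a)\in\cG\times\cH$. A \emph{dictionary} is a finite collection $\cA$ of rules, possibly with repetitions, together with code lengths $c(a)$ such that
\begin{equation}\label{eq:kraft}
\sum_{a\in\cA}e^{-c(a)}\le\frac12 .
\end{equation}
A \emph{list} is a finite sequence of rules from $\cA$. The empty list predicts with a fixed $h_0\in\cH$. The list $aw$, obtained by prepending $a$ to $w$, predicts $h_a(x)$ if $g_a(x)=1$ and follows $w$ otherwise. Different sequences count as different lists even when they make the same predictions. Thus $w\mapsto aw$ is injective.

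We give the list $w=a_1\cdots a_T$ the weight $\mu(w)=\exp(-\sum_t c(a_t))$. By \eqref{eq:kraft}, the lists of length $T$ have total weight at most $2^{-T}$. It is convenient to have a null rule $\bot\notin\cA$, with $\bot w=w$ and $c(\bot)=0$.

Finally, we measure the distance between two rules by
\[
\rho(a,b)=P\bigl(|g_a-g_b|+g_ag_b\,|\ell_{h_a}-\ell_{h_b}|\bigr).
\]
This satisfies the triangle inequality. Indeed, the integrand is the distance in the metric space formed by $[0,1]$ and one extra point, ``outside the group'', at distance $1$ from all others.

\subsection{Covering Results for VC Classes}
Only the extension to infinite classes uses the following classical facts. The first is Sauer's lemma. The second is the $\varepsilon$-net theorem applied to symmetric differences, which form a class of VC dimension $O(d)$.

\begin{fact}[\citealp{sauer,blumer}]\label{fact:vc}
Let $\mathcal C$ be a class of sets of VC dimension at most $d$, where $d\ge1$.
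\begin{enumerate}
\item[(a)] On any $m\ge d$ points, $\mathcal C$ induces at most $(em/d)^d$ membership patterns.
\item[(b)] There is a universal $C_0\ge1$ with the following property. Let $\varepsilon\in(0,1]$, $t\ge1$ and $m\ge C_0(d\ln(e/\varepsilon)+t)/\varepsilon$. With probability at least $1-e^{-t}$ over $m$ i.i.d.\ points, any two sets in $\mathcal C$ with the same pattern have a symmetric difference of probability at most $\varepsilon$.
\end{enumerate}
\end{fact}

\subsection{Differential Privacy}
\begin{definition}[\citealp{dwork06}]
An algorithm $\mathcal M$ with countable range is $\zeta$-differentially private ($\zeta$-DP) if $\Pr[\mathcal M(S)=w]\le e^{\zeta}\Pr[\mathcal M(S')=w]$ for every output $w$ and all samples $S,S'$ that differ in one entry. The \emph{sensitivity} of a real-valued statistic is the supremum of its change between two such samples.
\end{definition}

\section{\alg: Algorithm and Guarantees}\label{sec:main}

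Prepending $a=(g,h)$ to a list $w$ lowers its overall risk by exactly
\[
P(\ell_w-\ell_{aw})=P(g)\bigl(L(w\mid g)-L(h\mid g)\bigr).
\]
A list therefore solves the multi-group problem when it is an approximate local minimum of the risk under prepending. \Prepend and \Shaky look for such a list by local search. We obtain one by sampling.

\medskip
\noindent\textbf{Single-temperature view.}
For intuition, draw $w$ with probability $Q(w)\propto\mu(w)\exp(-n\eta P_n\ell_w)$. Since prepending is injective, the ratio $Q(aw)/Q(w)$ has expectation at most one. Hence the empirical gain from prepending $a$ is rarely much larger than $c(a)/(n\eta)$. The draw is also $2\eta$-DP, however long the list is, so it overfits on $g$ by only about $\eta P(g)$. The two errors balance at $\eta\asymp\sqrt{c(a)/(nP(g))}$, which gives the desired rate.

The difficulty is that this value of $\eta$ depends on the group. Algorithm~\ref{alg:main} therefore draws a sequence of lists $w_1,\dots,w_J$ at geometrically increasing values $\eta_j$. Each list pays a penalty wherever its loss differs from that of its predecessor. Prepending the same rule to two consecutive lists removes this penalty on the rule's group. That saving pays for the extra overfitting caused by the larger values of $\eta_j$.

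\begin{algorithm}[ht]
\caption{\alg}\label{alg:main}
\begin{algorithmic}
\REQUIRE Sample $S_n$, and a dictionary $(\cA,c)$ chosen independently of $S_n$.
\STATE Set $J=1+\lceil\log_4 n\rceil$ and $\eta_j=4^{j-J}/64$ for $j=1,\dots,J$.
\STATE Set $V_J(v)=P_n\ell_v$ for every list $v$.
\FOR{$j=J,\dots,1$}
\STATE For all lists $u,v$, define
\begin{align*}
F_j(u,v)&=V_j(v)+32\eta_j\,P_n|\ell_v-\ell_u|,\\
V_{j-1}(u)&=-\frac1{n\eta_j}\ln\sum_{v'}\mu(v')\exp\bigl(-n\eta_jF_j(u,v')\bigr),\\
Q_j(v\mid u)&=\mu(v)\exp\bigl(-n\eta_j[F_j(u,v)-V_{j-1}(u)]\bigr).
\end{align*}
\ENDFOR
\STATE Let $w_0$ be the empty list. For $j=1,\dots,J$, draw $w_j\sim Q_j(\cdot\mid w_{j-1})$.
\STATE Return $f=w_J$.
\end{algorithmic}
\end{algorithm}

Because $1\le\sum_v\mu(v)\le2$, every $V_j$ is bounded and every $Q_j(\cdot\mid u)$ is a probability distribution with full support. Our main result for finite classes is the following.

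\begin{theorem}\label{thm:finite}
Let $\cG$ and $\cH$ be finite, and run Algorithm~\ref{alg:main} with $\cA=\cG\times\cH$ and $c\equiv\ln(2|\cG||\cH|)$. Let $\beta\in(0,1)$ and $\Lambda=\ln(8|\cG||\cH|/\beta)$. With probability at least $1-\beta$, every $g\in\cG$ satisfies
\[
L(f\mid g)-L_g^*\lesssim\sqrt{\frac{L_g^*\,\Lambda}{nP_n(g)}}+\frac{\Lambda}{nP_n(g)},
\qquad\text{and hence}\qquad
L(f\mid g)-L_g^*\lesssim\sqrt{\frac{\Lambda}{nP_n(g)}}.
\]
On the same event, both bounds also hold with $P(g)$ in place of $P_n(g)$.
\end{theorem}

We outline the argument here and give the details in Appendix~\ref{app:finite}. The four lemmas hold for any dictionary.

\begin{proof}[Proof sketch]
\noindent\textbf{Local optimality and privacy.}
Prepending rules to the sampled lists is unlikely to make a transition much more probable.

\begin{lemma}[Local Optimality]\label{lem:local}
Fix $1\le j\le J$, $a\in\cA\cup\{\bot\}$, $b\in\cA$ and $t\ge0$. With probability at least $1-e^{-t}$,
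\[
Q_j(bw_j\mid aw_{j-1})\le e^t\,Q_j(w_j\mid w_{j-1}).
\]
\end{lemma}

The first $j$ draws together have privacy loss of the same order as the $j$th draw alone.

\begin{lemma}[Differential Privacy]\label{lem:dp}
For each $1\le j\le J$, the map $S_n\mapsto(w_1,\dots,w_j)$ is $5\eta_j$-DP.
\end{lemma}

\noindent\textbf{From the sample to the population.}
We need a generalization bound whose bias is proportional to the size of the query.

\begin{lemma}[Generalization Bound]\label{lem:gen}
Let $0<\eta\le1/64$, and let $W$ be the output of a $5\eta$-DP algorithm with countable range, run on $S_n$. For each possible output $w$, fix a function $q_w:\mathcal X\times\mathcal Y\to[-2,2]$. For every $t\ge0$, with probability at least $1-e^{-t}$,
\[
(P-P_n)q_W\le8\eta\,P|q_W|+\frac{t}{n\eta}.
\]
\end{lemma}

We apply these lemmas to every transition from some level $k$ onwards and add the results. The functions $V_j$ telescope, and the penalties absorb the biases.

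\begin{lemma}[Error Bound]\label{lem:error}
For $1\le j\le J$, $a\in\cA\cup\{\bot\}$, $b\in\cA$ and $t\ge0$, there are events $\cE(j,a,b,t)$, each of probability at least $1-2e^{-t}$, with the following property. Let $1\le k\le J$, $a_{k-1}=\bot$ and $a_k,\dots,a_J\in\cA$. If $\cE(j,a_{j-1},a_j,t_j)$ holds for $j=k,\dots,J$, then $R_J=g_{a_J}(\ell_f-\ell_{h_{a_J}})$ satisfies
\begin{equation}\label{eq:error}
PR_J\le44\eta_k\,P|R_J|+64\sum_{j=k+1}^J\eta_j\,\rho(a_{j-1},a_j)+\sum_{j=k}^J\frac{c(a_j)+2t_j}{n\eta_j}.
\end{equation}
\end{lemma}

For a group $g$, take every $a_j$ to be $g$ paired with its best hypothesis. The middle term of \eqref{eq:error} vanishes, and the last is of order $\Lambda/(n\eta_k)$. The level $k$ appears only in the analysis, so it can be optimized separately for each group.
\end{proof}

\begin{remark}[Size of the output]
Only $w_J$ is needed for prediction. A rule whose group already occurs earlier in the list can be deleted, which leaves at most $|\cG|$ rules. For any dictionary, $0\le F_J\le3/2$ gives $Q_J(v\mid u)\le\mu(v)e^{3n/128}$. So the output has more than $n$ rules with probability at most $2^{-n}e^{3n/128}\le e^{-n/2}$.
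\end{remark}

\subsection{Extension to Infinite Classes}\label{sec:vc}

Lemma~\ref{lem:error} allows the rule to change from one level to the next. We use this freedom to approximate a target pair $(g,h)$ more and more finely, as in a chaining argument.

Let $d_G,d_H\ge1$ be integers. Assume that $\cG$ has VC dimension at most $d_G$, and that the loss class has pseudo-dimension at most $d_H$ on each group. That is, for every $g\in\cG$, the sets
\begin{equation}\label{eq:subgraph}
\{(z,\tau):g(x)=1,\ \ell_h(z)>\tau\},\qquad h\in\cH,
\end{equation}
form a class of VC dimension at most $d_H$. For binary hypotheses this holds whenever $\cH$ has VC dimension at most $d_H$.

We use $3n$ examples, split into blocks $S'$, $S''$ and $S_n$ of size $n$. Each point of $S''$ receives an independent uniform mark $\tau\in[0,1]$. The dictionary is built from the first two blocks.
\begin{enumerate}
\item For each integer $s\ge0$ with $d_G2^s\le n$, let $\cG_s$ contain one group for each pattern that $\cG$ induces on the first $d_G2^s$ points of $S'$.
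\item Take $g\in\cG_s$ and an integer $s'\ge0$ such that at least $d_H2^{s'}$ points of $S''$ lie in $g$. Let $\cH_{g,s'}$ contain one hypothesis for each pattern that the sets \eqref{eq:subgraph} induce on the first $d_H2^{s'}$ such marked points.
\item For all such $s,s'$, $g\in\cG_s$ and $h\in\cH_{g,s'}$, add $(g,h)$ to $\cA$ with code length $2d_G(s+1)+2d_H(s'+1)$.
\end{enumerate}
By Fact~\ref{fact:vc}(a), $|\cG_s|\le e^{d_G(s+1)}$ and $|\cH_{g,s'}|\le e^{d_H(s'+1)}$. The sum in \eqref{eq:kraft} is thus at most $(e-1)^{-2}<1/2$.

\begin{theorem}\label{thm:vc}
Run Algorithm~\ref{alg:main} on $S_n$ with this dictionary, and let $\beta\in(0,1)$. With probability at least $1-\beta$, every $g\in\cG$ satisfies
\begin{equation}\label{eq:vc}
L(f\mid g)-L_g^*\lesssim\sqrt{\frac{d_H+d_G\ln(e/P(g))+\ln(1/\beta)}{nP(g)}}.
\end{equation}
More generally, let $\Lambda(g,r)=d_H\ln\frac er+d_G\ln\frac{e}{rP(g)}+\ln\frac1\beta$. There is a universal constant $C$ such that, on the same event, for all $g\in\cG$ and $r\in(0,1]$ with $r\ge L_g^*$ and $nP(g)r\ge C\Lambda(g,r)$,
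\begin{equation}\label{eq:vcfast}
L(f\mid g)-L_g^*\lesssim\sqrt{\frac{r\,\Lambda(g,r)}{nP(g)}}.
\end{equation}
\end{theorem}

Since $p\ln(e/p)\le1$ on $(0,1]$, inequality \eqref{eq:vc} implies the mass-weighted bound announced in the introduction:
\[
\sup_{g\in\cG}P(g)\bigl(L(f\mid g)-L_g^*\bigr)\lesssim\sqrt{\frac{d_G+d_H+\ln(1/\beta)}{n}}.
\]

\subsection{A Matching Lower Bound}

The factor $\ln(e/P(g))$ in \eqref{eq:vc} cannot be removed. In the next theorem, the terms $d_H$ and $\ln(1/\beta)$ are the classical single-group lower bounds \citep[see][]{anthony}, rescaled to a group of mass $\gamma$. The term $d_G\ln(1/\gamma)$ is specific to multi-group learning. It is an agnostic counterpart of the realizable lower bound of \citet{bergam}, and refines the dependence on $\cG$ established by \citet{okoroafor} and \citet{sun}.

\begin{theorem}\label{thm:lower}
Let $d_G,d_H\ge1$, $\gamma\in(0,\frac12]$, $\varepsilon\in(0,\frac1{400}]$ and $\beta\in(0,\frac1{100}]$. There are finite classes $\cG$ and $\cH$ of binary functions, with VC dimensions at most $d_G$ and $d_H$, for which the following holds under the zero-one loss. Suppose that, for every $\cD$, a learner given $n$ examples returns with probability at least $1-\beta$ a possibly randomized predictor with excess risk at most $\varepsilon$ on all groups of mass at least $\gamma$. Then
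\[
n\gtrsim\frac{d_H+d_G\ln(1/\gamma)+\ln(1/\beta)}{\gamma\varepsilon^2}.
\]
\end{theorem}

By \eqref{eq:vc}, \alg meets this requirement with a constant multiple of that many examples. In the minimax sense, restricting the output to a single decision list costs only a constant factor.

\section{Conclusion}\label{sec:conclusion}

\alg returns one decision list that attains the optimal rate on groups of all sizes, and its sample complexity for VC classes is minimax optimal up to a constant. We leave two questions open.

\medskip
\noindent\textbf{Efficient algorithms.}
The distributions $Q_j$ range over all lists, and we do not know how to sample from them efficiently. Can a polynomial-time learner find a decision list with rate $n^{-1/2}$? To our knowledge, the exponent $2/5$ of \citet{zhang} remains the best for such learners with general groups.

\medskip
\noindent\textbf{Variance-sensitive bounds.}
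Lemma~\ref{lem:error} involves $P|R_J|$, which equals $PR_J^2$ for the zero-one loss but can be larger in general. A version with $PR_J^2$ would give decision lists fast rates under Bernstein-type conditions for other losses, in the spirit of \citet{sun}.

\appendix

\section{Missing Proofs}\label{app:proofs}

\subsection{Proofs for Finite Classes}\label{app:finite}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Condition on $S_n$ and on $w_{j-1}=u$. Since $v\mapsto bv$ is injective,
\[
\E\left[\frac{Q_j(bw_j\mid au)}{Q_j(w_j\mid u)}\right]=\sum_vQ_j(bv\mid au)\le1 .
\]
Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
Each $V_J(v)$ has sensitivity at most $1/n$. Suppose that every $V_i(v)$ has sensitivity at most $s$. Then every $F_i(u,v)$ has sensitivity at most $s'=s+32\eta_i/n$. Each term of the sum defining $V_{i-1}(u)$ changes by a factor between $e^{-n\eta_is'}$ and $e^{n\eta_is'}$, so $V_{i-1}(u)$ also has sensitivity at most $s'$. By induction, all the $F_i$ and $V_i$ have sensitivity at most
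\[
\frac1n\Bigl(1+32\sum_{i=1}^J\eta_i\Bigr)\le\frac1n\Bigl(1+32\cdot\frac43\cdot\frac1{64}\Bigr)=\frac5{3n}.
\]
Hence $\ln Q_i(v\mid u)$ has sensitivity at most $10\eta_i/3$. The log-probability of any fixed sequence $(w_1,\dots,w_j)$ therefore has sensitivity at most $\frac{10}3\sum_{i\le j}\eta_i\le\frac{40}9\eta_j\le5\eta_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
Fix an output $w$ of positive probability and write $q=q_w$. Given $W=w$ and $z_1,\dots,z_{i-1}$, Bayes' rule shows that $z_i$ has density
\[
\varphi(z)=\frac{\Pr[W=w\mid z_1,\dots,z_{i-1},\,z_i=z]}{\Pr[W=w\mid z_1,\dots,z_{i-1}]}
\]
with respect to $\cD$. By privacy and the independence of the examples, any two values of the numerator are within a factor $e^{5\eta}$ of each other. The denominator is their average over $z\sim\cD$. Thus $|\varphi-1|\le e^{5\eta}-1$.

Let $\psi=e^{-\eta q}-1$. We have $|\eta q|\le1/32$, and $|e^s-1-s|\le s^2$ for $|s|\le1$. It follows that
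\[
\psi\le-\eta q+2\eta^2|q|,\qquad|\psi|\le\tfrac{33}{32}\eta|q|,\qquad e^{5\eta}-1\le\tfrac{69}{64}\cdot5\eta .
\]
Therefore
\begin{align*}
\E\bigl[e^{-\eta q(z_i)}\mid W=w,z_1,\dots,z_{i-1}\bigr]
&=1+P(\varphi\psi)\le1+P\psi+(e^{5\eta}-1)P|\psi|\\
&\le\exp\bigl(-\eta Pq+8\eta^2P|q|\bigr).
\end{align*}
Applying this for $i=n,\dots,1$ gives
\[
\E\bigl[\exp\bigl(n\eta(P-P_n)q_W-8n\eta^2P|q_W|\bigr)\bigm|W=w\bigr]\le1 .
\]
Average over $w$ and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
For $0\le j\le J$ and $b\in\cA\cup\{\bot\}$, define
\[
\Gamma_j(b)=V_j(w_j)-V_j(bw_j)+(P-P_n)(\ell_{w_j}-\ell_{bw_j}).
\]
Then $\Gamma_j(\bot)=0$. Since $V_J(v)=P_n\ell_v$, we also have $\Gamma_J(b)=P(\ell_f-\ell_{bf})$.

\medskip
\noindent\textbf{One transition.}
Fix $j,a,b,t$. Write $u=w_{j-1}$, $v=w_j$, $\eta=\eta_j$, and
\begin{gather*}
D=\ell_v-\ell_u,\qquad D'=\ell_{bv}-\ell_{au},\qquad q=D-D'+32\eta(|D|-|D'|),\\
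T=[V_j(v)-V_j(bv)]-[V_{j-1}(u)-V_{j-1}(au)]+32\eta P_n(|D|-|D'|).
\end{gather*}
Expanding the definitions gives
\begin{equation}\label{eq:identity}
\Gamma_j(b)-\Gamma_{j-1}(a)=T+(P-P_n)q+32\eta P(|D'|-|D|).
\end{equation}

Since $\mu(bv)=e^{-c(b)}\mu(v)$, we have $Q_j(bv\mid au)/Q_j(v\mid u)=\exp(n\eta T-c(b))$. By Lemma~\ref{lem:local}, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:T}
T\le\frac{c(b)+t}{n\eta}.
\end{equation}

Because $32\eta\le1/2$, the map $s\mapsto s+32\eta|s|$ is increasing and $\frac32$-Lipschitz, and it sends $[-1,1]$ onto an interval of length $2$. Hence $|q|\le2$ and $|q|\le\frac32|D-D'|$. The function $q$ depends on the sample only through $(w_{j-1},w_j)$. By Lemmas~\ref{lem:dp} and~\ref{lem:gen}, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:q}
(P-P_n)q\le12\eta P|D-D'|+\frac t{n\eta}.
\end{equation}

Let $\cE(j,a,b,t)$ be the event that \eqref{eq:T} and \eqref{eq:q} both hold. On this event, \eqref{eq:identity} yields
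\begin{equation}\label{eq:link}
\Gamma_j(b)-\Gamma_{j-1}(a)\le\eta_jPI+\frac{c(b)+2t}{n\eta_j},
\qquad I=12|D-D'|+32|D'|-32|D|.
\end{equation}

\noindent\textbf{Summing over levels.}
Let $D_j,D_j',I_j$ denote these functions for $(a,b)=(a_{j-1},a_j)$, and put $R_j=\ell_{w_j}-\ell_{a_jw_j}$. This agrees with the definition of $R_J$ in the statement. Moreover, $R_{k-1}=0$ and $D_j-D_j'=R_j-R_{j-1}$.

At level $k$, the triangle inequality gives
\begin{equation}\label{eq:first}
I_k\le44|D_k-D_k'|=44|R_k|\le44|R_J|+44\sum_{j=k+1}^J|R_j-R_{j-1}|.
\end{equation}
For $j>k$, let $e_j$ be the integrand in the definition of $\rho(a_{j-1},a_j)$. We claim that, pointwise,
\begin{equation}\label{eq:later}
I_j\le64e_j-20|R_j-R_{j-1}|.
\end{equation}
If $x$ lies in neither $g_{a_{j-1}}$ nor $g_{a_j}$, then $D_j=D_j'$ and both sides vanish. If $x$ lies in both, then $|D_j'|=e_j$. If it lies in exactly one, then $|D_j'|\le1=e_j$. In the last two cases, $|D_j|\ge|D_j-D_j'|-|D_j'|$ gives $I_j\le64|D_j'|-20|D_j-D_j'|$, which proves the claim.

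For $j>k$ we have $44\eta_k\le11\eta_j\le20\eta_j$. So \eqref{eq:first} and \eqref{eq:later} imply
\[
\sum_{j=k}^J\eta_jI_j\le44\eta_k|R_J|+64\sum_{j=k+1}^J\eta_je_j .
\]
Now sum \eqref{eq:link} over $j=k,\dots,J$. The left side telescopes to $\Gamma_J(a_J)-\Gamma_{k-1}(\bot)=PR_J$, and \eqref{eq:error} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Fix a group $g$ and a hypothesis $h$ that attains $L_g^*$. Write $p=P(g)$, $\xi=\Lambda/(np)$ and $X=L(f\mid g)-L_g^*$. Let
\[
\eta^*=\min\Bigl\{\tfrac1{64},\ \sqrt{\xi/L_g^*}\Bigr\},
\]
with $\eta^*=1/64$ if $L_g^*=0$. Since $\xi\ge1/n$ and $\eta_1\le1/(64n)$, there is a level $k$ with $\eta^*/4<\eta_k\le\eta^*$. Neither $h$ nor $k$ depends on the sample.

Apply Lemma~\ref{lem:error} with $a_j=(g,h)$ and $t_j=\Lambda+(j-k)\ln2$ for $j\ge k$. The required events fail with total probability at most $4e^{-\Lambda}$. We have $c(a_j)+2t_j\le(3+j-k)\Lambda$ and $\sum_{m\ge0}(3+m)4^{-m}\le5$. Dividing \eqref{eq:error} by $p$ gives
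\[
X\le44\eta_k\,\E\bigl[|\ell_f-\ell_h|\bigm|g(x)=1\bigr]+\frac{5\xi}{\eta_k}
\le44\eta_k(X+2L_g^*)+\frac{5\xi}{\eta_k},
\]
where the expectation is over a fresh example. Since $1-44\eta_k\ge5/16$,
\[
X\le282\,\eta_kL_g^*+\frac{16\xi}{\eta_k}\le346\sqrt{L_g^*\xi}+4096\,\xi .
\]
This is the first bound with $P(g)$ in the denominator.

Let $N=nP_n(g)$. From $\E e^N\le e^{(e-1)np}$ we get $N\le2np+\Lambda$, except with probability $e^{-\Lambda}$. If $np\ge\Lambda$, then $N\le3np$ and so $\xi\le3\Lambda/N$. Otherwise $N\le3\Lambda$ and so $X\le1\le3\Lambda/N$. In both cases the first bound holds with $P_n(g)$.

The second bound follows from the first because $X\le1$ and $L_g^*\le1$. The total failure probability over all groups is at most $5|\cG|e^{-\Lambda}\le\beta$.
\end{proof}

\subsection{Proofs for Infinite Classes}

For integers $\alpha,\nu\ge0$, define
\[
\Lambda_{\alpha,\nu}=d_G(\alpha+\nu+1)+d_H(\nu+1)+\ln(1/\beta).
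\]
We first show that the dictionary approximates every rule at every relevant scale.

\begin{lemma}[Covering]\label{lem:cover}
There is a universal $C_1\ge1$ such that the following holds with probability at least $1-\beta/2$ over the construction of the dictionary. Whenever $n\ge C_12^{\alpha+\nu}\Lambda_{\alpha,\nu}$, every $(g,h)\in\cG\times\cH$ with $2^{-\alpha-1}<P(g)\le2^{-\alpha}$ admits a rule $a\in\cA$ with
\[
\rho\bigl(a,(g,h)\bigr)\le2^{-\alpha-\nu}\qquad\text{and}\qquad c(a)\le C_1\Lambda_{\alpha,\nu}.
\]
\end{lemma}

\begin{proof}
Put $C_2=41C_0$, $C_3=2C_0(C_2+4)$ and $C_1=32C_3$. Fix $\alpha,\nu$ satisfying the condition on $n$, and write $\Lambda=\Lambda_{\alpha,\nu}$.

\medskip
\noindent\textbf{Groups.}
Let $s$ be the least integer with $d_G2^s\ge20C_02^{\alpha+\nu}\Lambda$. Then $s\ge0$ and $d_G2^s\le40C_02^{\alpha+\nu}\Lambda\le n$. Using $\log_2x\le x$,
\[
d_G(s+1)\le d_G(\alpha+\nu+1)+d_G\log_2(40C_0\Lambda/d_G)\le C_2\Lambda .
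\]
In particular, $|\cG_s|\le e^{C_2\Lambda}$.

Apply Fact~\ref{fact:vc}(b) with $\varepsilon=2^{-\alpha-\nu-2}$ and $t=2\Lambda$, noting that $d_G\ln(e/\varepsilon)\le3\Lambda$. Except with probability $e^{-2\Lambda}$, every $g\in\cG$ has a representative $g'\in\cG_s$ with $P|g-g'|\le2^{-\alpha-\nu-2}$. For $g$ as in the statement, this implies $2^{-\alpha-2}\le P(g')\le\frac54\,2^{-\alpha}$.

\medskip
\noindent\textbf{Hypotheses.}
Let $s'$ be the least integer with $m:=d_H2^{s'}\ge C_32^\nu\Lambda$. As above, $s'\ge0$, $m\le2C_32^\nu\Lambda$ and $d_H(s'+1)\le3C_3\Lambda$. Now set $t=(C_2+2)\Lambda$.

Condition on $S'$ and fix $g'\in\cG_s$ with $P(g')\ge2^{-\alpha-2}$. The number of points of $S''$ in $g'$ is binomial, with mean at least $8C_32^\nu\Lambda\ge2m$. By the Chernoff bound, it is at least $m$ except with probability $e^{-C_3\Lambda}\le e^{-t}$.

Given that there are enough such points, the first $m$ of them are i.i.d.\ from $\cD$ conditioned on $g'$, with independent uniform marks. Under this law, the symmetric difference of the sets \eqref{eq:subgraph} for $h$ and $h'$ has probability $P(g'|\ell_h-\ell_{h'}|)/P(g')$. Apply Fact~\ref{fact:vc}(b) with $\varepsilon=2^{-\nu-1}$, noting that $d_H\ln(e/\varepsilon)\le2\Lambda$. Except with a further probability $e^{-t}$, every $h\in\cH$ has a representative $h'\in\cH_{g',s'}$ with $P(g'|\ell_h-\ell_{h'}|)\le2^{-\nu-1}P(g')$.

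\medskip
\noindent\textbf{Combining the covers.}
On these events, the rule $a=(g',h')$ satisfies
\[
\rho\bigl(a,(g,h)\bigr)\le\bigl(\tfrac14+\tfrac58\bigr)2^{-\alpha-\nu}\le2^{-\alpha-\nu},
\qquad c(a)\le(2C_2+6C_3)\Lambda\le C_1\Lambda .
\]
By a union bound over $g'$, the failure probability for $(\alpha,\nu)$ is at most $e^{-2\Lambda}+2e^{C_2\Lambda-t}=3e^{-2\Lambda}$. Since $\Lambda\ge\alpha+\nu+2+\ln(1/\beta)$, the sum over all $(\alpha,\nu)$ is at most $3\beta^2e^{-4}(1-e^{-2})^{-2}\le\beta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Condition on a dictionary for which the conclusion of Lemma~\ref{lem:cover} holds. This does not change the law of $S_n$.

\medskip
\noindent\textbf{Choice of levels and events.}
Call $(\alpha,\nu)$ \emph{active} if $n\ge2C_12^{\alpha+\nu}\Lambda_{\alpha,\nu}$. For an active pair, let $M\ge0$ be the largest integer with
\[
n\ge2C_1\,16^M\,2^{\alpha+\nu}\Lambda_{\alpha,\nu},
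\]
and let $k=J-M$. Then $k\ge1$, because $16^M\le n$. By the maximality of $M$,
\begin{equation}\label{eq:etak}
\eta_k=\frac{4^{-M}}{64}\asymp\sqrt{\frac{2^{\alpha+\nu}\Lambda_{\alpha,\nu}}{n}}.
\end{equation}
For every active pair, every $0\le m\le M$, and all $a\in\cA\cup\{\bot\}$ and $b\in\cA$, we require the event $\cE(k+m,a,b,t)$ with
\begin{equation}\label{eq:t}
t=c(a)+c(b)+\alpha+\nu+m+\ln(12/\beta).
\end{equation}
By \eqref{eq:kraft}, the probability that any of these events fails is at most
\[
2\cdot\frac32\cdot\frac12\cdot\Bigl(\frac e{e-1}\Bigr)^3\cdot\frac\beta{12}\le\frac\beta2 .
\]
Assume from now on that all of them hold.

\medskip
\noindent\textbf{A chain of rules.}
Take $g$ and $r$ as in \eqref{eq:vcfast}, with $C=4C_1$, and write $p=P(g)$. Choose $\alpha,\nu\ge0$ with $2^{-\alpha-1}<p\le2^{-\alpha}$ and $2^{-\nu-1}<r\le2^{-\nu}$. Write $\theta=2^{-\alpha-\nu}$ and $\Lambda=\Lambda_{\alpha,\nu}$. Then $pr\le\theta<4pr$ and $\Lambda\le2\Lambda(g,r)$, so $(\alpha,\nu)$ is active.

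Fix any $h\in\cH$ with $L(h\mid g)\le2r$. We have $\Lambda_{\alpha,\nu+3m}\le(1+3m)\Lambda$ and $8^m(1+3m)\le2\cdot16^m$ for all integers $m\ge0$. Hence Lemma~\ref{lem:cover} applies to $(\alpha,\nu+3m)$ for each $0\le m\le M$. It provides rules $a_k,\dots,a_J$ with
\[
\rho\bigl(a_{k+m},(g,h)\bigr)\le8^{-m}\theta,\qquad c(a_{k+m})\le C_1(1+3m)\Lambda .
\]
We use Lemma~\ref{lem:error} for this chain, with $t_j$ given by \eqref{eq:t}. By the triangle inequality for $\rho$,
\[
\sum_{j=k+1}^J\eta_j\,\rho(a_{j-1},a_j)\le\sum_{m\ge1}4^m\eta_k\cdot9\cdot8^{-m}\theta=9\eta_k\theta .
\]
Also $c(a_{k+m})+2t_{k+m}\lesssim(1+m)\Lambda$, so
\[
\sum_{j=k}^J\frac{c(a_j)+2t_j}{n\eta_j}\lesssim\frac{\Lambda}{n\eta_k}\sum_{m\ge0}(1+m)4^{-m}\lesssim\frac\Lambda{n\eta_k}.
\]

\noindent\textbf{Bounding the excess risk.}
Let $R=g(\ell_f-\ell_h)$. Pointwise, $|R-R_J|$ is at most the integrand of $\rho(a_J,(g,h))$. Hence $P|R-R_J|\le8^{-M}\theta\le64\eta_k\theta$. Substituting these estimates into \eqref{eq:error} gives, for a universal constant $C'$,
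\[
PR\le44\eta_kP|R|+C'\Bigl(\eta_k\theta+\frac\Lambda{n\eta_k}\Bigr).
\]
Now $P|R|\le PR+2pL(h\mid g)\le PR+4\theta$ and $44\eta_k\le11/16$. Together with \eqref{eq:etak}, this yields
\[
PR\lesssim\eta_k\theta+\frac\Lambda{n\eta_k}\lesssim\sqrt{\frac{\theta\Lambda}n}\lesssim\sqrt{\frac{pr\,\Lambda(g,r)}{n}}.
\]
Divide by $p$ and let $L(h\mid g)$ approach $L_g^*$ to obtain \eqref{eq:vcfast}.

Taking $r=1$ gives \eqref{eq:vc} when $np\ge C\Lambda(g,1)$. Otherwise the right side of \eqref{eq:vc} is at least $C^{-1/2}$, and the bound holds because the excess risk is at most $1$.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give one construction for each of the three terms. The theorem follows by using the construction for the largest term.

\medskip
\noindent\textbf{Common setup.}
Labels lie in $\{-1,+1\}$, and $\Delta=100\varepsilon\le1/4$. The domain is finite and consists of \emph{neutral} and \emph{hard} points. The label at a neutral point is uniform. Each hard point $x$ has an independent uniform sign $\sigma_x$, and its label equals $\sigma_x$ with probability $\frac12+\Delta$. All hard points have the same mass, and $N$ denotes $n$ times this mass. Probabilities below include the draw of the signs.

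Say that the learner \emph{errs} at a hard point $x$ if its predictor outputs $-\sigma_x$ there with probability at least $1/2$. Its risk at $x$ then exceeds that of predicting $\sigma_x$ by at least $\Delta$.

Let $T_x$ be the sum of the labels observed at $x$, and let $\lambda=\ln\frac{1+2\Delta}{1-2\Delta}\le5\Delta$. Given the sample and the learner's output, the signs are independent, and each value of $\sigma_x$ has probability at least
\[
b_x=\frac1{1+e^{\lambda|T_x|}}\ge\frac12e^{-\lambda|T_x|}.
\]
So the errors at different points are conditionally independent, with probabilities at least $b_x$. Given the signs, $T_x$ has mean $2\Delta N\sigma_x$ and variance at most $N$. Therefore
\begin{equation}\label{eq:kappa}
\lambda\,\E|T_x|\le10\Delta^2N+5\Delta\sqrt N\le23\Delta^2N+\tfrac12=:\kappa .
\end{equation}

\noindent\textbf{The terms $d_H$ and $\ln(1/\beta)$.}
Take $d$ hard points of mass $\gamma/d$ each, and one neutral point with the remaining mass. The only group is the set of hard points. The class $\cH$ consists of all labelings of the hard points, extended by $+1$ at the neutral point. It has VC dimension $d$, and $N=n\gamma/d$.

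Let $F$ be the fraction of hard points at which the learner errs. The excess risk is at least $\Delta F$, so success forces $F\le1/100$. On the other hand, \eqref{eq:kappa} and Jensen's inequality give $\E F\ge\frac12e^{-\kappa}$.

For $d=d_H$, we have $\E F\le\frac1{100}+\beta\le\frac1{50}$. Thus $\kappa\ge\ln25$, which gives $n\gtrsim d_H/(\gamma\varepsilon^2)$.

For $d=1$, success forces $F=0$, so $\E F\le\beta$. Thus $23\Delta^2N\ge\ln\frac1{2\beta}-\frac12\ge\frac12\ln\frac1\beta$, which gives $n\gtrsim\ln(1/\beta)/(\gamma\varepsilon^2)$.

\medskip
\noindent\textbf{The term $d_G\ln(1/\gamma)$.}
Let $m=\lfloor1/\gamma\rfloor\ge2$. The inputs are uniform on a grid with $d_G$ rows and $m$ columns, so $N=n/(d_Gm)$. The last column is neutral and all other points are hard. The groups are the sets with exactly one point in each row. Each has mass $1/m\ge\gamma$. No group contains two points of the same row, so $\cG$ has VC dimension at most $d_G$. The class $\cH$ consists of the two constant classifiers.

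Suppose that $46\Delta^2N\le\ln m$, so that $2\kappa\le1+\ln m$. Fix a row. By \eqref{eq:kappa} and Markov's inequality, with probability at least $1/2$ the average of $\lambda|T_x|$ over the hard points of the row is at most $2\kappa$. In that case, Jensen's inequality gives
\[
\sum_{x\text{ hard in the row}}b_x\ge\frac{m-1}2e^{-2\kappa}\ge\frac{m-1}{2em}\ge\frac1{4e}.
\]
By conditional independence, the row contains an error with probability at least $\frac12(1-e^{-1/(4e)})>0.04$. If $F$ now denotes the fraction of rows that contain an error, then $\E F>0.04$.

Choose one erring point in each such row. At least half of the chosen points share a sign $\sigma$. Keep those points, and complete them to a group using the neutral point of every other row. On this group, the learner's risk exceeds that of the constant classifier $\sigma$ by at least $\Delta F/2$. Success therefore forces $F\le0.02$, and so $\E F\le0.02+\beta\le0.03$. This is a contradiction.

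We conclude that $n>d_Gm\ln m/(46\Delta^2)$. Since $m\ge1/(2\gamma)$ and $m^2\ge1/\gamma$, this gives $n\gtrsim d_G\ln(1/\gamma)/(\gamma\varepsilon^2)$.
\end{proof}

\end{document}
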